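\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\herm}{^{\mathrm H}}
\newcommand{\tran}{^{\mathrm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vu}{\bar{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Hybrid Transmission Grid Architecture:\\ Nodal Pricing under Pathological Price Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For hybrid AC/DC grids whose AC branches form a tree, Hotz and Utschick proved that the second-order cone (SOC) relaxation of the optimal power flow (OPF) problem is exact unless the price profile is pathological. This paper extends nodal pricing to pathological price profiles. We introduce a regularity condition with a parameter $\kappa$, which holds with $\kappa=0$ in every case covered by their theorem. For any finite $\kappa$, we prove that a sequence of SOC relaxations, each of size polynomial in $\kappa$ and in the size of the grid, converges geometrically to the global optimum. The result permits any DC topology, binding limits, and prices of either sign, and it needs no constraint qualification. We then bound $\kappa$. If the injections determine the voltages stably, the fraction of price profiles that are not covered decays as $1/\kappa$, even on grids where the original relaxation fails for most profiles. A corresponding probability bound is proved for markets with price caps and randomly shifted bids.
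\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{odal} pricing charges the participants of an electricity market for the congestion and the losses they cause. The prices in use, the \emph{locational marginal prices} (LMPs), are the multipliers of the power balance at a global optimum of the \emph{optimal power flow} (OPF) problem. Computing them for an AC model of the grid thus requires the solution of a nonconvex problem, and already its feasibility is NP-hard to decide on trees~\cite{Lehmann}.

Hotz and Utschick~\cite{HU16} proposed a \emph{hybrid architecture}, in which the AC branches form a spanning tree and all loops are closed by DC branches. In~\cite{HU18}, they proved that the second-order cone (SOC) relaxation of such a grid is exact, and delivers the LMPs, if its dual solution avoids a union of linear subspaces. They called the remaining price profiles \emph{pathological} and conjectured that these are rare.

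The present work treats the pathological case. It shows that the hybrid architecture remains tractable when the SOC relaxation has a gap. The effort is then governed by a condition number, and the theorem of~\cite{HU18} corresponds to the value zero.

\subsection{Contributions and Outline}

Section~\ref{sec:model} states the system model, and Section~\ref{sec:opf} reviews the SOC relaxation and the related literature. Section~\ref{sec:refine} constructs a refinement of the relaxation whose size stays bounded when it is repeated. Section~\ref{sec:exact} defines $\kappa$-regularity, shows that it contains the condition of~\cite{HU18} (Theorem~\ref{thm:old}), and presents the main result (Theorem~\ref{thm:main}): for $N$ buses and $N_{\mc D}$ DC branches, accuracy $\eps$ is reached with $O(N\log^2(1/\eps))$ SOC programs (SOCPs) of size $O(N^6\kappa^5+N_{\mc D})$. One further SOCP yields the prices (Theorem~\ref{thm:price}).

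Section~\ref{sec:rare} bounds $\kappa$, first in terms of the price profile (Theorem~\ref{thm:profiles}) and then for random bids (Theorem~\ref{thm:random}). Section~\ref{sec:cases} gives two examples that separate these results from~\cite{HU18}, and Section~\ref{sec:conclusion} concludes.

Throughout, effort is measured by the number and size of the SOCPs, which are taken to be solved exactly.

\subsection{Notation}

The complex conjugate is $a^*$, the conjugate transpose is $A\herm$, and optimal quantities carry the symbol $\star$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\ip{a}{b}=\re(a\herm b)$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest modulus of an entry. Hermitian $2\times2$ matrices are regarded as vectors in $\mathbb R^4$, and psd means positive semidefinite. The \emph{width} of a real coordinate on a compact set is its maximum minus its minimum.

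\section{System Model}\label{sec:model}

The model is that of~\cite{HU16,HU18}, written in lifted variables. There are $N\ge2$ buses, and the set $\mc E$ of AC branches is a spanning tree. The bus admittance matrix $Y$ satisfies $y_k:=|Y_{ij}|=|Y_{ji}|>0$ for every branch $k=(i,j)$. Let $W$ be a partial Hermitian matrix with diagonal entries $w_n$ and with off-diagonal entries on $\mc E$, and let $\Xi_k(W)$ be its $2\times2$ submatrix on branch $k$. The complex power that bus $n$ injects into the AC subgrid is
\begin{equation}\label{eq:s}
 s_n(W)=\sum\nolimits_m Y_{nm}^*W_{nm}.
\end{equation}

Every bus has a range for its voltage magnitude, possibly a single value, that lies within $[\Vl,\Vu]$, where $\Vl>0$. The limits on the currents, the voltage drop, and the angle difference of branch $k$ are a bounded number of linear inequalities in $\Xi_k$. Let $\mc B_k$ be the set of psd matrices that obey these limits and the voltage ranges of both ends. Define
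\begin{align*}
 \mc W&=\{W:\Xi_k(W)\in\mc B_k\text{ for all }k\},\\
 \mc W_1&=\{W\in\mc W:\det\Xi_k(W)=0\text{ for all }k\}.
\end{align*}
On a tree, $\mc W_1$ consists precisely of the restrictions of $vv\herm$ for the admissible voltage vectors $v$, see~\cite[Sec.~VII]{HU18}. It is assumed to be nonempty.

The DC flows $p$ range over a box $\mc P$ and draw the active powers $Hp\in\mathbb R^N$ from the buses. The matrix $H$ has two nonzero entries per DC branch, and the DC topology is arbitrary. The set of converter buses is $\mc T$. The range of $[Hp]_n$ is the interval $\mc J_n$, so $\mc J_n=\{0\}$ for $n\notin\mc T$.

The producers and consumers at bus $n$ are combined into a \emph{bid}, i.e., a continuous convex cost $C_n$ of the net generation $u_n\in\mc U_n$. The set $\mc U_n\subset\mathbb C$ is compact and convex, and it is a single point for a fixed load. For statements on size, each bid is assumed to have an SOC description of bounded size.

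The following property is not needed for Theorems~\ref{thm:old} and~\ref{thm:main}. It is assumed from Section~\ref{sec:pricing} onwards.

\begin{assumption}\label{ass:dir}
There is a $\vartheta>0$ and, for every branch $k=(i,j)$, a unit complex number $\zeta_k$ such that adding $r\zeta_k$, $r\ge0$, to $W_{ij}$ preserves the linear limits, and $\ip{\zeta_k}{W_{ij}}\ge\vartheta|W_{ij}|$ on $\mc B_k$.
\end{assumption}

In the model of~\cite{HU16}, $\zeta_k$ is the phase of the total voltage ratio. The first part then follows from \cite[Def.~10 and eq.~(32)]{HU16}, i.e., the branch shunts do not exceed the series admittance and the angle range contains the angle set by the phase shift. The second part holds if both angle limits are less than $90^\circ$ from that angle, which is automatic without phase shifters. We abbreviate
\begin{equation}
 \chi=2\Vu^2/(\vartheta\Vl^2)\ge2 .
\end{equation}

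\section{Optimal Power Flow}\label{sec:opf}

\subsection{Formulation and SOC Relaxation}

Let $\mc X$ be the compact convex set of all $x=(W,u,t,z)$ with $W\in\mc W$ and, for all $n$,
\begin{subequations}\label{eq:X}
\begin{gather}
 u_n=s_n(W)+t_n,\label{eq:balance}\\
 u_n\in\mc U_n,\quad t_n\in\mc J_n,\quad C_n(u_n)\le z_n\le\max C_n .
\end{gather}
\end{subequations}
In $\mc X$, the converter powers $t_n$ are not yet coupled. The welfare is the linear function $f(x)=-\sum_nz_n$. With
\begin{equation*}
 \mc R=\{x\in\mc X:t\in H\mc P\},\quad
 \mc R_1=\{x\in\mc R:W\in\mc W_1\},
\end{equation*}
the OPF problem and its SOC relaxation are
\begin{equation}
 f^\star=\max_{x\in\mc R_1}f(x)\quad\text{and}\quad
 \tilde f=\max_{x\in\mc R}f(x).
\end{equation}

A dual optimal solution of the relaxation contains prices $\lambda\in\mathbb C^N$ for active and reactive power as well as psd matrices $\Lambda_k$. Under strong duality, which holds in~\cite{HU18} by strict feasibility, the Lagrangian is bounded by $\tilde f$. Dropping the nonnegative terms of the linear limits gives
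\begin{multline}\label{eq:dual}
 -\sum\nolimits_nC_n(u_n)+\ip{\lambda}{u-s(W)-Hp}\\
 +\sum\nolimits_k\tr\big(\Lambda_k\Xi_k(W)\big)\le\tilde f
\end{multline}
for all $W\in\mc W$, $p\in\mc P$, and $u_n\in\mc U_n$. The price profile is \emph{pathological} if the off-diagonal entry of some $\Lambda_k$ vanishes. Otherwise, the relaxation is exact~\cite[Th.~5 and Cor.~2]{HU18}.

\subsection{Application Issues}

This result leaves two issues.
\begin{itemize}
\item[(a)] \emph{Inexactness:} If the relaxation has a gap, it provides neither the optimal dispatch nor the LMPs.
\item[(b)] \emph{Likelihood:} No bound is given on how often the condition fails.
\end{itemize}

Regarding (a), many conditions for exactness on radial grids are known, see~\cite{Low,Gan}. Recently, Dai~\cite{Dai} combined two of them into regional certificates for the positivity of all branch multipliers. These results do not apply once a gap is present. Bienstock and Mu\~noz~\cite{BM} and Dvijotham \emph{et al.}~\cite{Dvijotham} discretize the problem and need no such condition. Their effort is polynomial in $1/\eps$ rather than in $\log(1/\eps)$, and their bounds require the \emph{whole} grid to be a tree or to have bounded treewidth, which fails for general DC topologies. Bound tightening and piecewise relaxations~\cite{Lu,Sundar} close many gaps in practice, but come without a polynomial bound. The exact algorithm of Del Pia and Khajavirad~\cite{DPK} for quadratic programs on forests concerns box constraints.

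Regarding (b), the pathological subspaces have measure zero in the space of all dual variables~\cite{HU18,hynet}. This bounds neither the share of price profiles nor the share of markets for which the relaxation fails. Inexact radial instances were studied in~\cite{Kocuk}, and Section~\ref{sec:cases} gives a family of grids on which the share of failures tends to one.

\section{Refinement of the SOC Relaxation}\label{sec:refine}

The refinement combines cells on a tree~\cite{BM,Dvijotham}, bound tightening with an objective cutoff~\cite{Lu,Sundar}, disjunctive formulations~\cite{Balas}, and the bounding box construction of~\cite{BHP}. Its distinctive feature is that the cells are scaled to the current near-optimal set \emph{in every direction}. This allows the analysis to dispense with a constraint qualification.

\subsection{Decomposition into Blocks}

The variables of $\mc X$ are distributed over \emph{blocks}. Two blocks joined by a \emph{link} must agree on a vector of dimension at most four.

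Every branch $k$ has a block with the variable $\Xi_k\in\mc B_k$. A leaf block with a copy $\Xi_k\in\mc B_k$ is attached to it by a \emph{matrix link}, whose vector is $\Xi_k$.

For a bus $n$ with neighbors $m_1,\dots,m_d$, introduce the partial sums $\sigma_l=\sum_{l'\le l}Y^*_{nm_{l'}}W_{nm_{l'}}$, with $\sigma_0=0$. The bus has $d$ blocks, and the $l$th holds $(w_n,\sigma_{l-1},\sigma_l)$, restricted to a box that is valid on $\mc W$. This block is linked to the block of branch $(n,m_l)$ through $(w_n,\sigma_l-\sigma_{l-1})$, and to the next block of the bus through $(w_n,\sigma_l)$. The last block also holds $(u_n,t_n,z_n)$ and the constraints~\eqref{eq:X}, in which $s_n=Y_{nn}^*w_n+\sigma_d$.

The blocks form a tree with $4N-5$ links. Each block $b$ has a compact convex set $\mc C_b$, and $\mc X$ is linearly identified with the families $x_b\in\mc C_b$ that agree on all links. The vector of link $e$ is written $x|_e$, or $x_b|_e$ if it is computed from block $b$. At each block, the link vectors are linear functions of at most five real variables.

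\subsection{Refinement Step}

Fix an integer $K\ge1$ and a welfare level $\tau$, and let
\begin{equation}
 \mc Q_0=\{x\in\mc R:f(x)\ge\tau\}.
\end{equation}
Given a nonempty compact convex set $\mc Q_r\subseteq\mc Q_0$, the set $\mc Q_{r+1}$ is built in three steps.

\subsubsection{Enclosure}
For every link $e$, of dimension $m\le4$, do the following for $l=1,\dots,m$. Choose a unit vector $q_l\in\mathbb R^m$ orthogonal to $\tilde d_1,\dots,\tilde d_{l-1}$. Compute a maximizer $x^{e,l,+}$ and a minimizer $x^{e,l,-}$ of $q_l\tran x|_e$ over $\mc Q_r$, and set
\begin{equation}
 d_l=(x^{e,l,+}-x^{e,l,-})|_e,\qquad h_l=q_l\tran d_l .
\end{equation}
Let $\tilde d_l=d_l$ if $h_l>0$, and $\tilde d_l=q_l$ otherwise.

\subsubsection{Cells}
Divide the range of each $q_l\tran x|_e$ into $K$ closed intervals of equal length, or keep it as a point if $h_l=0$. One interval for each $l$ defines a \emph{cell} in $\mathbb R^m$. On matrix links, discard every cell whose vertices are all positive definite.

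\subsubsection{Convexification}
Let $c$ denote a choice of one remaining cell for each link at block $b$. The \emph{piece} $\mc C_{b,c}$ consists of the points of $\mc C_b$ whose link vectors lie in these cells. Then $\mc Q_{r+1}$ is the set of all $x\in\mc Q_0$ that can be written, at every block, as a convex combination
\begin{equation}\label{eq:mix}
 x_b=\sum\nolimits_c\theta_{b,c}\,x_{b,c},\qquad x_{b,c}\in\mc C_{b,c},
\end{equation}
over nonempty pieces, such that every cell of every link receives the same total weight from the two adjacent blocks.

The DC coupling and the welfare level are imposed only on $x$, and not on the points $x_{b,c}$. For this reason, the DC topology does not affect the number of pieces.

\begin{lemma}\label{lem:cells}
(i) Two points of a cell differ by $\sum_l\alpha_ld_l$, where the coefficients depend linearly on the difference and $|\alpha_l|\le\bar\alpha_l:=2^{4-l}/K$.
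(ii) The set $\mc Q_{r+1}$ is compact and convex, contains $\mc Q_r\cap\mc R_1$, and has an SOC description of size $O(NK^5+N_{\mc D})$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:cells}.
\end{IEEEproof}

\subsection{Search for the Optimal Welfare}\label{sec:search}

Fix a number of rounds $R\ge1$ and a tolerance $\eps>0$. A level $\tau$ is \emph{accepted} if $\mc Q_0,\dots,\mc Q_R$ are nonempty. By Lemma~\ref{lem:cells}, every $\tau\le f^\star$ is accepted.

Start with $\tau_-=-\sum_n\max C_n$ and $\tau_+=-\sum_n\min C_n$, and let $F$ be the length of this interval. While $\tau_+-\tau_->\eps$, test the midpoint. It replaces $\tau_-$ if it is accepted and $\tau_+$ otherwise. Finally, return any point $\hat x$ of the set $\mc Q_R$ that belongs to $\tau_-$.

\section{Exactness of the Refined Relaxation}\label{sec:exact}

\subsection{Sufficient Condition for Geometric Convergence}

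Given $x^\star\in\mc R_1$, let $a_k$ be a unit null vector of $\Xi_k(W^\star)$ and define
\begin{equation}
 \gamma_k=\frac{\det\Xi_k}{2\Vu^2},\qquad \Delta_k=a_k\herm\Xi_ka_k .
\end{equation}
These are read as functions of $\Xi_k$, $W$, or $x$. The function $\gamma_k$ is the relaxation error of branch $k$. The \emph{linear} function $\Delta_k$ vanishes on $\mc B_k$ only if the branch is exact and has the same complex voltage ratio as in $x^\star$. The smallest eigenvalue of $\Xi_k\in\mc B_k$ lies between the two, so $0\le\gamma_k\le\Delta_k$.

\begin{definition}\label{def:reg}
The OPF problem is \emph{$\kappa$-regular}, with $\kappa\ge0$, if there are $x^\star\in\mc R_1$, converter prices $\pi\in\mathbb R^N$, and weights $\eta_k>0$ such that
\begin{equation}\label{eq:rega}
 \pi\tran(t-t^\star)\ge0\quad\text{for all }t\in H\mc P
\end{equation}
and, for all $x\in\mc X$,
\begin{multline}\label{eq:regb}
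 f(x)-f(x^\star)+\pi\tran(t-t^\star)\\
 \le\sum\nolimits_k\eta_k\big(\kappa\gamma_k(x)-\Delta_k(x)\big).
\end{multline}
\end{definition}

By~\eqref{eq:rega}, the DC flows are optimal at the prices $\pi$. By~\eqref{eq:regb}, physical states lose welfare quadratically as their voltage ratios move away from those of $x^\star$, while unphysical states may \emph{gain} welfare in proportion to their relaxation error. In particular, $f(x^\star)=f^\star$. The condition becomes weaker as $\kappa$ grows. For $\kappa<1$ it forces the SOC relaxation to be exact, whereas a larger $\kappa$ permits a gap.

\begin{theorem}\label{thm:old}
If the SOC relaxation has a dual optimal solution that satisfies~\eqref{eq:dual} and is not pathological, then the OPF problem is $0$-regular.
\end{theorem}
\begin{IEEEproof}
Let $x^\star$ solve the relaxation, with DC flows $p^\star$. Inserting it into~\eqref{eq:dual} gives $\tr(\Lambda_k\Xi_k(W^\star))=0$ for all $k$. Both factors are psd and nonzero. Hence $x^\star\in\mc R_1$ and $\Lambda_k=\eta_ka_ka_k\herm$ with $\eta_k>0$. Put $\pi=\re\lambda$. Then~\eqref{eq:dual} at $(W^\star,u^\star,p)$ is~\eqref{eq:rega}. For $x\in\mc X$, \eqref{eq:dual} at $(W,u,p^\star)$ implies~\eqref{eq:regb} with $\kappa=0$.
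\end{IEEEproof}

The main result covers every finite $\kappa$.

\begin{theorem}\label{thm:main}
Let the OPF problem be $\kappa$-regular with $\kappa\ge1$, and let
\begin{equation*}
 K\ge1200N\kappa,\qquad R\ge\log_2\Big(2\Vu^2\sum\nolimits_k\eta_k/\eps\Big).
\end{equation*}
Then the point $\hat x\in\mc R$ of Section~\ref{sec:search} satisfies
\begin{gather}
 \sum\nolimits_k\eta_k\gamma_k(\hat x)\le\sum\nolimits_k\eta_k\Delta_k(\hat x)\le4\eps,\label{eq:err}\\
 f^\star-\eps\le f(\hat x)\le f^\star+4\kappa\eps .
\end{gather}
It is computed with $O(NR\log(2+F/\eps))$ SOCPs, each of size $O(NK^5+N_{\mc D})$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:main}.
\end{IEEEproof}

The size of the SOCPs does not depend on $\eps$. The method needs upper bounds on $\kappa$ and on $\log\sum_k\eta_k$, but no other knowledge of $x^\star$, $\pi$, or the weights.

\subsection{Bus Voltage Recovery and Nodal Pricing}\label{sec:pricing}

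Admissible bus voltages are obtained by the following step.

\begin{lemma}\label{lem:lift}
For $W\in\mc W$, there are $r_k\in[0,\chi\gamma_k(W)]$ such that adding $r_k\zeta_k$ to $W_{ij}$ on every branch gives a point $W'\in\mc W_1$. Moreover, $|\Delta_k(W')-\Delta_k(W)|\le r_k$ and
\begin{equation}\label{eq:lift}
 \sum\nolimits_n|s_n(W')-s_n(W)|\le2\sum\nolimits_ky_kr_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $r_k\ge0$ with $|W'_{ij}|^2=w_iw_j$. Assumption~\ref{ass:dir} gives $W'\in\mc W_1$ and
$\det\Xi_k(W)=r_k\ip{\zeta_k}{W_{ij}+W'_{ij}}\ge r_k\vartheta\Vl^2$.
The change of $\Xi_k$ has spectral norm $r_k$, and~\eqref{eq:lift} follows from~\eqref{eq:s}.
\end{IEEEproof}

Apply Lemma~\ref{lem:lift} to $\hat x$ to obtain $\hat W'$. Let $\hat a_k$ be a unit null vector of $\Xi_k(\hat W')$ and put $\hat\Delta_k=\hat a_k\herm\Xi_k\hat a_k$. The prices are taken from
\begin{equation}\label{eq:pen}
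 \max_{x\in\mc R}\ f(x)-\rho\sum\nolimits_k\hat\Delta_k(x),
\end{equation}
a penalized relaxation of the kind studied in~\cite{Madani}. It has the size of the original SOC relaxation.

\begin{theorem}\label{thm:price}
In the setting of Theorem~\ref{thm:main}, let $\rho\ge\kappa\max_k\eta_k$ and $\eps'=4\rho\chi^2\eps/\min_k\eta_k$. Let $(x^\circ,\lambda^\circ)$ be a saddle point of the Lagrangian of~\eqref{eq:pen} with respect to~\eqref{eq:balance}.
\begin{itemize}
\item[(i)] At the prices $\lambda^\circ$, the bidders and DC branches together forgo a profit of at most $\eps'$ by following $x^\star$.
\item[(ii)] For fixed $\rho$ and $\eps\to0$, every limit point of $\lambda^\circ$ is a multiplier of the power balance of the OPF problem at $x^\star$, i.e., a vector of LMPs.
\item[(iii)] If $\rho>\chi\|\lambda^\circ\|_\infty\max_ky_k$, then~\eqref{eq:pen} is exact. That is, $x^\circ\in\mc R_1$, and $f(x^\circ)\ge f^\star-\eps'$.
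\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:price}.
\end{IEEEproof}

A saddle point exists under the strict feasibility assumed in~\cite{HU18}, and also under the price caps of Section~\ref{sec:random}.

\section{Relation of Regularity and Prices}\label{sec:rare}

This section addresses issue (b). For a set $\mc O$ of buses, put $o(W)=(s(W),(w_n)_{n\in\mc O})$. Let $L>0$ be a constant such that
\begin{equation}\label{eq:L}
 \sum\nolimits_ky_k\Delta_k(W)\le L\|o(W)-o(W^\star)\|^2
\end{equation}
for all $W,W^\star\in\mc W_1$, where $\Delta_k$ is formed with $W^\star$. For $\mc O=\emptyset$, this says that the injections determine the voltage ratios stably within the operating limits.

\begin{lemma}\label{lem:L}
(i) If $\mc O$ contains all buses, then~\eqref{eq:L} always holds, with $L=\Vl^{-2}\sum_k\big(y_k/2+(N+\sum_n|Y_{nn}|^2)/y_k\big)$.

(ii) Let bus $1$ have a fixed voltage magnitude, and let $Y$ without its first row and column have an inverse $Z$. Suppose that $|[Yv]_n|\le\bar I_n$ for all admissible $v$ and that $\omega=\max_m\sum_n|Z_{mn}|\bar I_n<\Vl$. Then~\eqref{eq:L} holds for $\mc O=\emptyset$, with $L=2\|Z\|^2\sum_ky_k/(\Vl-\omega)^2$.
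\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:L}.
\end{IEEEproof}

\subsection{Price Profiles}

Dualizing only the power balance of the OPF problem gives
\begin{multline}\label{eq:D}
 D(\lambda)=\sum\nolimits_n\max_{u_n\in\mc U_n}\{\ip{\lambda_n}{u_n}-C_n(u_n)\}\\
 -\min_{p\in\mc P}\ip{\lambda}{Hp}-\min_{W\in\mc W_1}\ip{\lambda}{s(W)} .
\end{multline}
Its minimizers are the convex hull prices~\cite{Garcia}. Since $D\ge f^\star$, inequality~\eqref{eq:dual} shows that they include the prices of~\cite{HU18} whenever that method applies.

\begin{theorem}\label{thm:profiles}
Let~\eqref{eq:L} hold with $\mc O=\emptyset$, and let $\Sigma$ be the sum of the widths of the $2N$ coordinates of $s$ on $\mc W_1$. For every $\kappa>\chi$, there is a cone $\mc Z_\kappa\subseteq\mathbb C^N$ that depends only on the AC subgrid and has the following properties.
\begin{itemize}
\item[(i)] For any DC branches and any bids, if $D$ has a minimizer outside $\mc Z_\kappa$, then the OPF problem is $\kappa$-regular.
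\item[(ii)] The fraction of the cube $[-1,1]^{2N}$ that lies in $\mc Z_\kappa$ is at most $3\chi L\Sigma/(\kappa-\chi)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:rare}.
\end{IEEEproof}

Thus, the profiles that remain excluded for all $\kappa$ form a null set in the space of the \emph{prices themselves}.

\subsection{Random Bids}\label{sec:random}

A market may still select an exceptional profile with positive probability. To bound the probability of failure, the randomness is therefore placed in the bids.

Consider a market with a \emph{price cap} $\Pi$. This means that $C_n(u_n)=C_n^{\mathrm P}(\re u_n)+C_n^{\mathrm Q}(\im u_n)$, where both functions are convex with slopes in $[-\Pi,\Pi]$, and that $\mc U_n$ is a rectangle with $s_n(\mc W)+\mc J_n$ in its interior. A fixed load is then one whose deviations are charged at a penalty price. For $n\in\mc T$, let $C_n^{\mathrm P}$ have a $\beta_n$-Lipschitz derivative.

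Each of these $2N$ functions is a fixed function plus a linear term with a random slope, and the cap applies to the sum. For $n\in\mc O$, the welfare also contains a random linear term in $w_n$, e.g., the valuation of a constant-impedance load. As $f$ stays linear, Theorems~\ref{thm:main} and~\ref{thm:price} are unaffected, and $\mc O=\emptyset$ is the market model of~\cite{HU18}. All random coefficients are independent and have densities bounded by $\phi$. On $\mc R_1$, let $\Sigma$ be the sum of the widths of the coordinates of $(u,(w_n)_{n\in\mc O})$, and let $\Sigma_n$ be the width of $\re u_n$.

\begin{theorem}\label{thm:random}
Let~\eqref{eq:L} hold and let $\kappa>\chi$. The OPF problem is $\kappa$-regular, with $\eta_k=3\chi\Pi y_k/(\kappa-\chi)$, except on an event of probability at most
\begin{equation}\label{eq:prob}
 \frac{6\phi\chi\Pi L\Sigma}{\kappa-\chi}+\phi\sum_{n\in\mc T}\beta_n\Sigma_n .
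\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:rare}.
\end{IEEEproof}

The second term compares the price impact of the converter buses with the spread of the bids. It vanishes if their active power bids are linear, and for radial grids without DC branches.

\begin{corollary}
For $\delta\in(0,1)$, let $\kappa=\chi+6\phi\chi\Pi L\Sigma/\delta$. With probability at least $1-\delta-\phi\sum_{n\in\mc T}\beta_n\Sigma_n$, the following holds for every $\eps'>0$. SOCPs of size $O(N^6\kappa^5+N_{\mc D})$, whose number grows as $N\log^2(1/\eps')$, yield an exactly feasible dispatch with welfare at least $f^\star-\eps'$, together with prices at which this dispatch is optimal for every bidder and DC branch.
\end{corollary}
\begin{IEEEproof}
Every attainable $u_n$ is interior to $\mc U_n$. Hence~\eqref{eq:pen} has a saddle point, and $\|\lambda^\circ\|_\infty\le\sqrt2\Pi$. The weights in Theorem~\ref{thm:random} satisfy $\kappa\eta_k>3\chi\Pi y_k$. Apply Theorem~\ref{thm:main} and Theorem~\ref{thm:price}(iii) with $\rho=\kappa\max_k\eta_k$.
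\end{IEEEproof}

\section{Case Studies}\label{sec:cases}

In both examples, bus $1$ has voltage magnitude $1$. All lines have the series admittance $y=1-\mathbf i$, no shunts, and angle limits of $\pm30^\circ$. There are no other branch limits and no DC branches.

\subsection{Case Study 1: Share of Covered Price Profiles}

Consider a star with center $1$ and leaf voltages in $[0.95,1.05]$. The bids are $C_n(u_n)=\ip{\lambda_n}{u_n}$ on large rectangles, with $\lambda$ uniform on $[-1,1]^{2N}$. Then $D(\lambda)=f^\star$, so $\lambda$ minimizes $D$.

The welfare depends on $W_{1n}$ through $\re(b_nW_{1n})$, where $b_n=\lambda_1^*y^*+\lambda_ny$. If $|\arg(-b_n)|<60^\circ$, every solution of the SOC relaxation has $W_{1n}=0$ and is inexact. For almost every $\lambda_1$, the coefficient $b_n$ vanishes at the interior point $\lambda_n=-\mathbf i\lambda_1^*$ of the square. Given $\lambda_1$, the leaves thus fail independently with the same positive probability. By dominated convergence, the relaxation is exact for a fraction of the price profiles that tends to zero as $N\to\infty$.

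In contrast, Lemma~\ref{lem:L}(ii) applies with $\omega=0.54$, which gives $L=O(N)$, and $\Sigma=O(N)$. By Theorem~\ref{thm:profiles}, the refined relaxation covers a fraction $1-O(N^2/\kappa)$.

\subsection{Case Study 2: Fixed Load}

Consider two buses. Bus $2$ has the fixed load $0.0475\,y^*$ and the voltage range $[0.9,1.1]$, and bus $1$ bids $\ip{\lambda_1}{u_1}$ on a large rectangle. The relaxed states are
\begin{equation*}
 w_2=0.9025-\xi,\quad W_{12}=0.95-\xi,\quad u_1=y^*(0.05+\xi)
\end{equation*}
with $0\le\xi\le0.0925$, and only $\xi=0$ is physical. The SOC relaxation is inexact whenever $\re\lambda_1+\im\lambda_1<0$. However,
\begin{equation*}
 \gamma_1=\frac{\xi(0.9-\xi)}{2.42}\ge\frac\xi3,\qquad
 \Delta_1=\frac{0.9\,\xi}{1.9025}\le\frac\xi2 .
\end{equation*}
With $\eta_1=1+6|\lambda_1y|$, the problem is thus $2$-regular for every $\lambda_1$. Strongly negative prices alone do not make $\kappa$ large.

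\section{Conclusion}\label{sec:conclusion}

On the hybrid architecture, a pathological price profile need not prevent globally optimal dispatch and nodal pricing. The condition of~\cite{HU18} implies $0$-regularity, and every $\kappa$-regular problem is solved by SOCPs of polynomial size at a geometric rate. The share of price profiles and of random markets that escape this result was bounded explicitly.

Some limitations remain. The convergence is geometric rather than finite. Ties between different voltage profiles are not covered, nor are markets without supporting converter prices, and the bound~\eqref{eq:prob} is informative only if the bids at converter buses are sufficiently flat. Finally, the constants and exponents are far too large for a direct implementation, and no numerical performance is claimed.

\appendices

\section{Proof of Lemma~\ref{lem:cells}}\label{apx:cells}

(i) Let $I=\{l:h_l>0\}$. The vectors $q_l$, $l\notin I$, are mutually orthogonal, so their orthogonal complement has dimension $|I|$. It contains all $d_l$ and every difference of two points of a cell. For $l,l'\in I$, we have $q_l\tran d_{l'}=0$ if $l'<l$. We also have $|q_l\tran d_{l'}|\le h_l$, because $d_{l'}$ is a difference of link vectors of $\mc Q_r$. The matrix $(q_l\tran d_{l'})_{l,l'\in I}$ is thus triangular with diagonal entries $h_l$, and $(d_l)_{l\in I}$ is a basis of that complement.

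Expand the difference in this basis and set $\alpha_l=0$ for $l\notin I$. Its product with $q_l$ has modulus at most $h_l/K$. Hence $|\alpha_l|\le1/K+\sum_{l'>l}|\alpha_{l'}|$, and backward induction gives $|\alpha_l|\le2^{m-l}/K$. In particular, the cells are bounded parallelotopes.

(ii) A point of $\mc Q_r\cap\mc R_1$ lies in a cell on every link. These cells are not discarded, since discarded cells contain only positive definite matrices. Unit weights in~\eqref{eq:mix} place the point in $\mc Q_{r+1}$.

In the variables $\theta_{b,c}$ and $\theta_{b,c}x_{b,c}$, all coupling conditions are linear. Membership in a piece is expressed by homogenizing its SOC description, including a bounding box, which forces $\theta_{b,c}x_{b,c}=0$ for $\theta_{b,c}=0$. These variables range over a compact convex set, and $\mc Q_{r+1}$ is a linear image of it.

At a block, only those choices $c$ are needed whose cells have intersecting preimages in the space of its at most five variables. The cell boundaries form an arrangement of at most $10(K+1)$ hyperplanes there. It has $O(K^5)$ faces, and each face belongs to at most $2^{10}$ choices. There are $O(N)$ blocks, and $\mc Q_0$ has size $O(N+N_{\mc D})$.

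\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

Write $\Delta=\sum_k\eta_k\Delta_k$ and $\gamma=\sum_k\eta_k\gamma_k$. Fix an accepted level $\tau$, and put $\Omega_r=\max_{\mc Q_r}\Delta$ and $\delta=\max\{f^\star-\tau,0\}$. We show that
\begin{equation}\label{eq:contract}
 \Omega_{r+1}\le\tfrac12\Omega_r+\tfrac32\delta .
\end{equation}
Let $\bar x\in\mc Q_{r+1}$ and $T=60N/K\le1/(20\kappa)$. The idea is to represent a point close to $\bar x$ as the mean of a random point of $\mc X$ with small relaxation error.

\emph{Step 1: Sampling.} Root the tree of blocks. Draw a piece of the root according to the weights~\eqref{eq:mix} of $\bar x$. For each child in turn, draw a piece according to its weights, conditioned on the cell already drawn for the link to its parent. The weights agree on each link, so block $b$ draws $c$ with probability $\theta_{b,c}$. Put $X_b=x_{b,c}$. Then $\E X_b=\bar x_b$.

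Let link $e$ join the parent $b$ to the child $b'$. The two link vectors lie in the same cell, so Lemma~\ref{lem:cells} gives
\begin{equation}\label{eq:mismatch}
 X_b|_e-X_{b'}|_e=\sum\nolimits_l\alpha_{e,l}\,(x^{e,l,+}-x^{e,l,-})|_e
\end{equation}
with $|\alpha_{e,l}|\le\bar\alpha_l$. The left side has mean zero, because $\bar x\in\mc X$. By linearity, $\E\alpha_{e,l}=0$.

\emph{Step 2: Repair.} Let $\iota_e(b)=1$ if block $b$ lies on the child side of $e$, and $\iota_e(b)=-1$ otherwise. Define
\begin{equation*}
 U_b=\sum_{e,l}\sum_{\pm}\frac{\bar\alpha_l\pm\iota_e(b)\alpha_{e,l}}{2}\,x_b^{e,l,\pm},
 \qquad
 \tilde X_b=\frac{X_b+U_b}{1+\xi},
\end{equation*}
where $\xi=\sum_{e,l}\bar\alpha_l\le4N\cdot15/K=T$. The coefficients in $U_b$ are nonnegative and sum to $\xi$. Hence $\tilde X_b\in\mc C_b$.

Consider $U_b|_e-U_{b'}|_e$ on a link $e$. The terms of any other link have equal coefficients at $b$ and $b'$, and they cancel because they come from points of $\mc X$. The terms of $e$ give the negative of~\eqref{eq:mismatch}. Therefore, $\tilde X\in\mc X$ for every outcome. Moreover, $\E U=\xi x'$, where $x'$ is a convex combination of the points $x^{e,l,\pm}$. Thus $x'\in\mc Q_r$ and
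\begin{equation}\label{eq:mean}
 \E\tilde X=\frac{\bar x+\xi x'}{1+\xi}\in\mc Q_0 .
\end{equation}

\emph{Step 3: Relaxation error.} Fix a branch $k$. The symmetric bilinear form $[A,B]=\frac12(\tr A\tr B-\tr AB)$ satisfies $[A,A]=\det A$. In an orthonormal basis whose second vector is $a_k$,
\begin{equation*}
 2[A,B]=A_{11}B_{22}+A_{22}B_{11}-2\re(A_{12}B_{12}^*).
\end{equation*}
For psd matrices, $2|A_{12}B_{12}|\le A_{11}B_{22}+A_{22}B_{11}$. Hence
\begin{equation}\label{eq:polar}
 0\le[A,B]\le\tr(A)\Delta_k(B)+\tr(B)\Delta_k(A).
\end{equation}

Let $X_k$ and $U_k$ be the matrices at the leaf block of branch $k$. The cell of $X_k$ has a vertex that is not positive definite. As $X_k$ is psd, the segment to this vertex contains a singular psd matrix $M$. Apply Lemma~\ref{lem:cells} to $X_k-M$ and sort the terms by sign. This gives $X_k+P'_k=M+P_k$, where $P_k$ and $P'_k$ are nonnegative combinations of matrices $\Xi_k$ of points of $\mc Q_r$, each with total weight at most $15/K$. Put
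\begin{equation*}
 B_k=U_k+P_k,\qquad A_k=X_k+U_k+P'_k=M+B_k .
\end{equation*}
By the lower bound in~\eqref{eq:polar} and $\det M=0$,
\begin{align*}
 \det(X_k+U_k)&\le\det A_k\\
 &=2[M,B_k]+[B_k,B_k]\le2[A_k,B_k].
\end{align*}
We have $\tr A_k\le2\Vu^2(1+2T)$ and $\tr B_k\le2\Vu^2\cdot2T$. The upper bound in~\eqref{eq:polar} thus yields
\begin{equation*}
 (1+\xi)^2\gamma_k(\tilde X)\le2(1+2T)\Delta_k(B_k)+4T\Delta_k(A_k).
\end{equation*}
Both $\eta_k\Delta_k(P_k)$ and $\eta_k\Delta_k(P'_k)$ are at most $15\Omega_r/K$, and $\E\sum_k\eta_k\Delta_k(U_k)=\xi\Delta(x')\le T\Omega_r$. Consequently,
\begin{align*}
 \E\sum\nolimits_k\eta_k\Delta_k(B_k)&\le2T\Omega_r,\\
 \E\sum\nolimits_k\eta_k\Delta_k(A_k)&\le\Delta(\bar x)+2T\Omega_r,
\end{align*}
and therefore
\begin{equation}\label{eq:gap}
 (1+\xi)^2\,\E\gamma(\tilde X)\le4T\big(\Delta(\bar x)+(1+4T)\Omega_r\big).
\end{equation}

\emph{Step 4: Contraction.} Apply~\eqref{eq:regb} to $\tilde X$ and take expectations. Every term except $\gamma$ is affine. By~\eqref{eq:mean} and~\eqref{eq:rega}, the left side is at least $\tau-f^\star$. Hence
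\begin{equation*}
 \frac{\Delta(\bar x)}{1+\xi}\le\Delta(\E\tilde X)\le\kappa\,\E\gamma(\tilde X)+\delta .
\end{equation*}
With~\eqref{eq:gap}, $4\kappa T\le1/5$, and $\xi\le T\le1/20$, this gives
\begin{equation*}
 \Delta(\bar x)\le\tfrac15\big(\Delta(\bar x)+\tfrac65\Omega_r\big)+\tfrac{21}{20}\delta,
\end{equation*}
which implies~\eqref{eq:contract}.

\emph{Step 5: Conclusion.} Iteration gives $\Omega_R\le2^{-R}\Omega_0+3\delta$, where $\Omega_0\le2\Vu^2\sum_k\eta_k$. During the search, $\tau_-$ is always accepted and $\tau_+\ge f^\star$. The final level thus has $\delta\le\eps$. This proves~\eqref{eq:err} and $f(\hat x)\ge f^\star-\eps$. The upper bound on $f(\hat x)$ follows from~\eqref{eq:rega}, \eqref{eq:regb}, and~\eqref{eq:err}. Each round needs at most eight SOCPs per link and one feasibility test, and $O(\log(2+F/\eps))$ levels are tested.

\section{Proof of Theorem~\ref{thm:price}}\label{apx:price}

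Let $\varsigma_k=1-|a_k\herm\hat a_k|^2$. Then $\hat\Delta_k(W^\star)=\varsigma_k\tr\Xi_k(W^\star)$ and $\Delta_k(\hat W')=\varsigma_k\tr\Xi_k(\hat W')$. The ratio of the traces is at most $\chi/2$, and $\Delta_k(\hat W')\le(1+\chi)\Delta_k(\hat x)$ by Lemma~\ref{lem:lift}. Hence $\hat\Delta_k(W^\star)\le\chi^2\Delta_k(\hat x)$. By~\eqref{eq:err}, the objective of~\eqref{eq:pen} is at least $f^\star-\eps'$ at $x^\star$. On all of $\mc R$ it is at most $f^\star$, by Definition~\ref{def:reg} and $\gamma_k\le\hat\Delta_k$.

Consequently, $x^\star$ maximizes the Lagrangian
\begin{equation}\label{eq:lag}
 f(x)-\rho\sum\nolimits_k\hat\Delta_k(W)+\ip{\lambda^\circ}{u-s(W)-t}
\end{equation}
to within $\eps'$, subject to all constraints of $\mc R$ except~\eqref{eq:balance}. This maximization separates into the bidders, the DC branches, and the AC subgrid. Each part has a nonnegative shortfall, which proves~(i).

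As $\eps\to0$, we have $\varsigma_k\to0$, so $\hat\Delta_k\to\Delta_k$ uniformly on $\mc W$. At a limit point of $\lambda^\circ$, the point $x^\star$ thus maximizes~\eqref{eq:lag} with $\Delta_k$ in place of $\hat\Delta_k$. As a function of the voltages, $\Delta_k(vv\herm)$ is nonnegative and vanishes at $v^\star$, so its gradient vanishes there. Hence $x^\star$ is a stationary point of the Lagrangian of the OPF problem over the remaining constraints. This is~(ii).

For~(iii), the matrix $\Xi_k(\hat W')$ equals its trace times $I-\hat a_k\hat a_k\herm$. Adding $r\zeta_k$ to $W_{ij}$ therefore changes $\hat\Delta_k$ by
\begin{equation*}
 -2r\,\ip{\zeta_k}{\hat W'_{ij}}\big/\tr\Xi_k(\hat W')\le-2r/\chi .
\end{equation*}
By~\eqref{eq:lift}, applying Lemma~\ref{lem:lift} to $W^\circ$ raises~\eqref{eq:lag} by at least $2\sum_kr_k(\rho/\chi-y_k\|\lambda^\circ\|_\infty)$. As $x^\circ$ is a maximizer, all $r_k$ vanish and $x^\circ\in\mc R_1$. The penalty is nonnegative, so $f(x^\circ)\ge f^\star-\eps'$.

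\section{Proof of Lemma~\ref{lem:L}}\label{apx:L}

Let $\partial$ denote the difference of a quantity at $W$ and at $W^\star$.

(i) Root the AC tree. If branch $k$ joins bus $n$ to its parent, then~\eqref{eq:s} bounds $y_k|\partial W_{ij}|$ by $|\partial s_n|+|Y_{nn}||\partial w_n|$ plus the corresponding terms of the child branches. Induction and the Cauchy--Schwarz inequality give
\begin{equation*}
 y_k^2|\partial W_{ij}|^2\le\Big(N+\sum\nolimits_n|Y_{nn}|^2\Big)\|\partial o\|^2 .
\end{equation*}
Write $A=\Xi_k(W)$ in an orthonormal basis with second vector $a_k$. Since $|A_{12}|^2=A_{11}A_{22}$, the squared Frobenius norm of $\partial\Xi_k$ is at least $(2A_{11}+A_{22})A_{22}\ge2\Vl^2\Delta_k(W)$. It is at most $\|\partial o\|^2+2|\partial W_{ij}|^2$. Multiplying by $y_k$ and summing proves the claim.

(ii) This is a standard contraction argument for the power flow equations, cf.~\cite{BZ}. Rotate the voltage vectors so that they agree at bus $1$. On the other buses, $\partial v=Z\,\partial I$ with $I_n=(s_n/v_n)^*$, and
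\begin{equation*}
 |\partial I_n|\le\big(|\partial s_n|+\bar I_n|\partial v_n|\big)/\Vl .
\end{equation*}
Hence $\|\partial v\|_\infty\le\|Z\|\,\|\partial s\|/(\Vl-\omega)$. As $a_k$ is orthogonal to $(v_i^\star,v_j^\star)$, we have $\Delta_k(W)\le2\|\partial v\|_\infty^2$.

\section{Proofs of Theorems~\ref{thm:profiles} and~\ref{thm:random}}\label{apx:rare}

The first lemma is a continuous counterpart of the isolation lemma of Beier and V\"ocking~\cite{BV}. Its proof adapts the proximal map argument for Alexandrov's theorem, cf.~\cite[Appendix]{CIL}.

\begin{lemma}\label{lem:growth}
Let $J$ be continuous on a nonempty compact set $\mc S\subset\mathbb R^m$ with coordinate widths $\ell_i$, and let $\omega_i>0$. Let $c$ have independent coordinates with densities at most $\phi_i$. With probability at least $1-\sum_i\phi_i\omega_i\ell_i$, some $q^\star\in\mc S$ satisfies
\begin{equation*}
 J(q)+c\tran q\le J(q^\star)+c\tran q^\star-\tfrac12\sum\nolimits_i\omega_i(q_i-q_i^\star)^2
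\end{equation*}
for all $q\in\mc S$.
\end{lemma}
\begin{IEEEproof}
Replacing $q_i$ by $\sqrt{\omega_i}\,q_i$ and $c_i$ by $c_i/\sqrt{\omega_i}$ reduces the claim to $\omega_i=1$. The function
\begin{equation*}
 h(a)=\max_{q\in\mc S}\big\{J(q)+\tfrac12\|q\|^2+a\tran q\big\}
\end{equation*}
is finite and convex, and its subdifferential is the convex hull of the maximizers. Let $a(c)$ minimize $h(a)+\frac12\|a-c\|^2$. Then $\mu(c)=c-a(c)$ is a subgradient of $h$ at $a(c)$, and both maps are monotone and $1$-Lipschitz.

If $h$ is differentiable at $a(c)$, then $q^\star=\mu(c)$ is the maximizer for $a=c-q^\star$. Rearranging its maximality gives the claimed inequality.

Let $\mc N$ be the set of all other $c$. Convex functions are differentiable almost everywhere, so $a(\mc N)$ is a null set. By the area formula for Lipschitz maps~\cite{EG}, the Jacobian of $a$ is singular almost everywhere on $\mc N$. There, the Jacobian of $\mu$ has the eigenvalue $1$. By monotonicity, the symmetric part of this Jacobian is psd wherever it exists. Its trace is thus nonnegative almost everywhere, and at least $1$ almost everywhere on $\mc N$. Hence
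\begin{equation*}
 \Pr(c\in\mc N)\le\sum\nolimits_i\E\,\frac{\partial\mu_i}{\partial c_i}\le\sum\nolimits_i\phi_i\ell_i .
\end{equation*}
The last step conditions on the other coordinates and uses that $\mu_i$ is nondecreasing in $c_i$, with values in an interval of length $\ell_i$.
\end{IEEEproof}

The second lemma turns growth on physical states into regularity.

\begin{lemma}\label{lem:reg}
Let $x^\star\in\mc R_1$ and $\pi$ satisfy~\eqref{eq:rega}, and let~\eqref{eq:L} hold. Suppose that $G:\mc W\to\mathbb R$ and $g,B>0$ satisfy the following.
\begin{itemize}
\item[(i)] On $\mc X$, the left side of~\eqref{eq:regb} is at most $G(W)$.
\item[(ii)] $G(W)-G(W')\le B\sum_n|s_n(W)-s_n(W')|$ if $W$ and $W'$ have the same diagonal.
\item[(iii)] $G(W)\le-g\|o(W)-o(W^\star)\|^2$ on $\mc W_1$.
\end{itemize}
Then the OPF problem is $\kappa$-regular with $\eta_k=gy_k/L$ and $\kappa=\chi(1+2BL/g)$.
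\end{lemma}
\begin{IEEEproof}
With $W'$ from Lemma~\ref{lem:lift},
\begin{align*}
 G(W)&\le-\sum\nolimits_k\eta_k\Delta_k(W')+2B\sum\nolimits_ky_kr_k\\
 &\le\sum\nolimits_k\eta_k\big((1+2BL/g)\,r_k-\Delta_k(W)\big),
\end{align*}
and $r_k\le\chi\gamma_k(W)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:profiles}]
Put $g(\lambda)=2\chi L\|\lambda\|_\infty/(\kappa-\chi)$. Let $\mc Z_\kappa$ consist of $0$ and of all $\lambda$ for which no $W^\star\in\mc W_1$ satisfies
\begin{equation}\label{eq:qg}
 \ip{\lambda}{s(W)-s(W^\star)}\ge g(\lambda)\|s(W)-s(W^\star)\|^2
\end{equation}
on $\mc W_1$. On the cube, $g(\lambda)\le\bar g:=3\chi L/(\kappa-\chi)$. Lemma~\ref{lem:growth} with $\mc S=s(\mc W_1)$, $J=0$, $c=-\lambda$, $\phi_i=1/2$, and $\omega_i=2\bar g$ proves~(ii).

Now let $\lambda\notin\mc Z_\kappa$ minimize $D$. By~\eqref{eq:qg}, the last minimum in~\eqref{eq:D} is attained only at the injection $s(W^\star)$. All terms of $D$ are finite and convex. The condition $0\in\partial D(\lambda)$ therefore provides optimizers $u^\star$ and $p^\star$ of the other terms with $u^\star=s(W^\star)+Hp^\star$. Together with $z_n^\star=C_n(u_n^\star)$, they define $x^\star\in\mc R_1$.

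Put $\pi=\re\lambda$. The optimality of $p^\star$ is~\eqref{eq:rega}. The optimality of $u^\star$ gives condition~(i) of Lemma~\ref{lem:reg} for $G(W)=-\ip{\lambda}{s(W)-s(W^\star)}$. The other two conditions hold with $B=\|\lambda\|_\infty$ and $g=g(\lambda)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
Let $\mc S$ be the set of all $q=(s(W)+Hp,(w_n)_{n\in\mc O})$ with $W\in\mc W_1$ and $p\in\mc P$. Let $\Phi(q)$ be the welfare, including the random terms, and put $g=3\chi\Pi L/(\kappa-\chi)$. Apply Lemma~\ref{lem:growth} with the weight $2g+\beta_n$ for the active power at $n\in\mc T$ and the weight $2g$ for all other coordinates. The failure probability is at most~\eqref{eq:prob}. On success, let $x^\star\in\mc R_1$ realize $q^\star$, with $f(x^\star)=\Phi(q^\star)$.

For $n\in\mc T$, replace $C_n^{\mathrm P}$ by its tangent at $\re u_n^\star$, and let $\pi_n$ be the slope of this tangent. Put $\pi_n=0$ elsewhere. The resulting welfare $\tilde\Phi$ satisfies
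\begin{equation*}
 \Phi\le\tilde\Phi\le\Phi+\tfrac12\sum\nolimits_{n\in\mc T}\beta_n\big(\re(u_n-u_n^\star)\big)^2 .
\end{equation*}
Hence $\tilde\Phi(q)\le\Phi(q^\star)-g\|q-q^\star\|^2$ on $\mc S$. Setting $W=W^\star$ and varying $p$ gives~\eqref{eq:rega}. Define
\begin{equation*}
 G(W)=\tilde\Phi\big(s(W)+t^\star,(w_n)_{n\in\mc O}\big)-\Phi(q^\star).
\end{equation*}
Condition~(i) of Lemma~\ref{lem:reg} holds because $f\le\tilde\Phi$ and $\tilde\Phi$ is affine in $t$ with slope $-\pi$. Condition~(ii) holds with $B=3\Pi/2\ge\sqrt2\Pi$, and setting $p=p^\star$ gives condition~(iii). Finally, $\chi(1+2BL/g)=\kappa$.
\end{IEEEproof}

\end{document}
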